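# Initialization-free propagation of chaos for the mean-field Langevin dynamics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-layer network of width $N$ trained by noisy gradient descent follows its infinite-width limit at all times, with squared error $\mathcal O(1/N)$. We ask whether the width must grow with the scale of the initialization. The answer is governed by the time $\tau$ that the gradient flow of the regularizer needs to bring the initial weights into a fixed ball. Width $e^{\mathcal O(\tau)}$ always suffices, and for every admissible convex regularizer there is a least-squares problem that needs width $e^{\Omega(\tau)}$. Consequently, an initialization-free guarantee holds for all networks if and only if the regularizer generates an eventually ultracontractive semigroup. Super-quadratic regularizers have this property, whereas under weight decay the required width can grow like any prescribed power of the initial scale. For saturating neurons such as $\tanh$, we show that weight decay does give an initialization-free guarantee.

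## 1 INTRODUCTION

**Finite and infinite width.** A mean-field network $f_{\boldsymbol X}(z)=\frac1N\sum_i h_z(x_i)$ trained by noisy gradient descent is an interacting particle system. Its limit as $N\to\infty$, the mean-field Langevin dynamics, converges exponentially fast to the minimizer of a convex functional (Nitanda et al., 2022; Chizat, 2022). Suzuki, Nitanda and Wu (2023) proved that the finite network tracks this limit with squared error $\mathcal O(1/N)$ at all times, however strong the interaction.

**The regularizer and the initialization.** That theorem has two restrictions. The regularizer must be super-quadratic, so that the dynamics is ultracontractive. The initial law must also have bounded support, and the proof pays a factor exponential in its Wasserstein distance to the optimum.

The first restriction has been viewed as an artifact of the method, since Chen et al. (2022) obtained uniform-in-time bounds under weight decay. Their constants also depend on the initial law. Convergence to equilibrium may of course take longer from far away, but the finite network and its limit make that journey together. This suggests the question we study:

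> *Does one width suffice for all initializations, and does the answer depend on the regularizer?*

### 1.1 OUR CONTRIBUTIONS

Let $\tau^*(R)$ be the time that the gradient flow of the regularizer needs to bring the ball of radius $R$ into a fixed ball.

**Theorem** (informal). *For every initial law supported in the ball of radius $R$,*
$$\sup_{t\ge0}\mathbb E\big[(f_{\boldsymbol X_t}(z)-f_{\mu_t}(z))^2\big]\lesssim \min\{1,\,e^{C\tau^*(R)}/N\}.$$
*For every regularizer, some network with squared loss satisfies a worst-case lower bound of the same form.*

| Tail of the regularizer | Worst-case width for a small fixed error |
|---|---|
| $\lVert x\rVert^2$ (weight decay) | $R^{\Theta(1)}$ |
| $\lVert x\rVert^2\log^\beta\lVert x\rVert$, $0<\beta<1$ | $\exp(\Theta(\log^{1-\beta}R))$ |
| $\lVert x\rVert^2\log\lVert x\rVert$ | $(\log R)^{\Theta(1)}$ |
| $\lVert x\rVert^2\log^\beta\lVert x\rVert$ with $\beta>1$, or $\lVert x\rVert^{2+\delta}$ | $\Theta(1)$ |

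Three points deserve comment.

- In the setting of Suzuki et al. (2023), one constant works for **all** initial laws, with no support or moment condition.
- Ultracontractivity is **necessary** for such a statement. Under weight decay, no width controls either the mean-square error or the bias over all initializations. To our knowledge this is the first result that separates weight decay from super-quadratic regularization for propagation of chaos.
- The failure needs neurons that keep varying at large weights. For saturating neurons, weight decay again gives one constant for all initial laws.

Related work and the sources of our techniques are discussed in Appendix A.

## 2 PRELIMINARIES

Collect the outputs of a neuron on the $n$ inputs into $h=(h_{z_j})_j:\mathbb R^d\to\mathbb R^n$, with Jacobian $Dh$. Write the risk as $G(\mu(h))$, where $G(f)=\frac1n\sum_j\ell_j(f_j)$ and $\mu(h)=\int h\,\mathrm d\mu$. A test input is an additional coordinate with zero loss.

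By rescaling time, the loss and the regularizer $r$, we set the temperature and the regularization strength to one. Our results therefore hold for all positive values of both. We write $|\cdot|$ for Euclidean norms and $B_R$ for the closed ball of radius $R$ about the origin.

**The dynamics.** A *control* is a continuous path $a_t\in\mathbb R^n$ bounded by $\max_{|f|\le\|h\|_\infty}|\nabla G(f)|$. It defines the diffusion
$$\mathrm dX_t=-\nabla r(X_t)\,\mathrm dt-Dh(X_t)^\top a_t\,\mathrm dt+\sqrt2\,\mathrm dW_t,\tag{1}$$
with transition operators $P^a_{s,t}$. The mean-field Langevin dynamics is (1) with $a_t=\nabla G(\mu_t(h))$ and $\mu_t=\mathrm{Law}(X_t)$. We write $\mu_t=m(t,\mu_0)$ and $\mathcal U(t,\mu_0)=\mu_t(h)$.

**Particle discretization.** The finite network consists of $N$ solutions of (1) with independent noises, initialized i.i.d. from $\mu_0$. They use $a_t=\nabla G(\mu_t^N(h))$, where $\mu^N_t$ is their empirical measure. We study
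$$\mathcal E_N(\mu_0)=\sup_{t\ge0}\mathbb E\,|\mu^N_t(h)-\mu_t(h)|^2 .$$
Constants $C,c>0$ may depend on $h,G,r$, but never on $N$, time or the initial law.

## 3 MAIN ASSUMPTIONS AND THE DESCENT TIME

**Assumption 1.** *The functions $h,G,r$ are smooth, and:*

1. ***Loss:*** *$G$ is convex.*
2. ***Neurons:*** *$h$ and its first two derivatives are bounded.*
3. ***Regularizer:*** *$r$ is convex and $\liminf_{|x|\to\infty}r(x)/|x|^2>0$.*

The drift in (1) is then one-sided Lipschitz. A Picard iteration on the control gives a unique solution $m(t,\mu_0)$ for every probability measure $\mu_0$.

A log-concave measure that integrates $e^{c|x|^2}$ for some $c>0$ satisfies a logarithmic Sobolev inequality, or LSI (F.-Y. Wang, 1997; Bobkov, 1999). This applies to $\pi\propto e^{-r}$. By the Holley–Stroock principle it extends to bounded perturbations of $r$, including the proximal Gibbs measures.

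Since $x\cdot\nabla r(x)\ge r(x)-r(0)$, we can fix $c_0>0$ and $R_0\ge1$ such that
$$x\cdot\nabla r(x)\ge c_0|x|^2\qquad(|x|\ge R_0).\tag{2}$$

**Definition 1** (Descent time). *Let $S_t$ be the flow of $\dot x=-\nabla r(x)$. For $\rho\ge R_0$, set*
$$\tau_\rho(x)=\inf\{t\ge0:|S_tx|\le\rho\},\qquad\tau=\tau_{R_0},\qquad\tau^*(R)=\sup_{|x|\le R}\tau(x).$$

**Proposition 1.** *Let $P_t$ be the semigroup generated by $\Delta-\nabla r\cdot\nabla$. Then $\tau^*(\infty)<\infty$ if and only if $P_t$ is eventually ultracontractive, that is, bounded from $L^2(\pi)$ to $L^\infty$ for some $t>0$.*

This is a variant of classical criteria. The proof is in Appendix B.

## 4 WIDTH REQUIREMENTS FOR FINITE NETWORKS

### 4.1 BOUNDING THE ERROR FROM ABOVE

**Theorem 1** (General neurons). *Under Assumption 1, there is $C$ such that for all $N$ and all $\mu_0$,*
$$\mathcal E_N(\mu_0)\le\frac CN\int e^{C\tau(x)}\,\mathrm d\mu_0(x).$$

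Call $h$ *saturating* if
$$h(x)=H\big(\sigma_1(\zeta_1\cdot x),\dots,\sigma_k(\zeta_k\cdot x)\big),$$
where $H$ is smooth, $\zeta_l\in\mathbb R^d$, and each $\sigma_l$ is smooth, has two bounded derivatives, and has finite limits at $\pm\infty$. Examples are $\tanh(w^\top z+b)$ and $\tanh(w')\tanh(w^\top z+b)$ on any finite data set.

**Theorem 2** (Saturating neurons). *Under Assumption 1, if $r$ is a positive multiple of $|x|^2$ and $h$ is saturating, then $\sup_{\mu_0}\mathcal E_N(\mu_0)\le C/N$.*

Both theorems rest on a stability estimate for two arbitrary solutions. Put $\Lambda(\mu)=\int e^{2\tau}\mathrm d\mu$ in the setting of Theorem 1, and $\Lambda(\mu)=1$ in that of Theorem 2.

**Proposition 2** (Global stability). *There are $C,\gamma>0$ with the following property. Let $\Lambda=\Lambda(\mu)+\Lambda(\nu)<\infty$, let $a$ be the control of $m(\cdot,\mu)$, and let $g_t=(\nu-\mu)(P^a_{0,t}h)$. Then*
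$$|\mathcal U(t,\nu)-\mathcal U(t,\mu)|^2\le2|g_t|^2+C\Lambda^C\int_0^te^{-2\gamma(t-s)}|g_s|^2\,\mathrm ds .$$

The difference of the predictions solves a Volterra equation. We show that time splits into boundedly many intervals, each of which either is short or carries a kernel close to one of positive type. The proofs are in Appendix C.

### 4.2 BOUNDING THE ERROR FROM BELOW

**Theorem 3** (Lower bound). *Let $d\ge2$, let $r$ satisfy Assumption 1, and let $\kappa>0$. There are a network satisfying Assumption 1, with squared loss and seven data points, and a constant $c>0$, such that for all $N\ge1$ and $R\ge1$,*
$$\sup_{\operatorname{supp}\mu_0\subset B_R}\mathcal E_N(\mu_0)\ge c\min\{1,\,e^{\kappa\tau^*(R)}/N\}.$$
*If $\tau^*(\infty)=\infty$, then for all large $R$ and all $N\le e^{\kappa\tau^*(R)}$, some $\mu_0$ supported in $B_R$ also satisfies $\sup_t|\mathbb E\mu^N_t(h)-\mu_t(h)|\ge c$.*

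The network does not depend on $R$ or $N$. In the construction, half of the neurons start far away. While they descend, their outputs oscillate and act as a clock. The clock drives the other half through a cycle in which one prediction is approximately updated by the chaotic map $\omega\mapsto\cos2\pi\omega$. Each cycle doubles the sensitivity to the initial condition. The details are in Appendix D.

### 4.3 COMBINING THE TWO BOUNDS

**Corollary 1.** *For $d\ge2$ and $r$ as in Assumption 1, the following are equivalent.*

1. *For every admissible $h,G$, we have $\sup_{\mu_0}\mathcal E_N(\mu_0)=\mathcal O(1/N)$.*
2. *For every admissible $h$ with squared loss, we have $\sup_{\mu_0}\mathcal E_N(\mu_0)\to0$.*
3. *$\tau^*(\infty)<\infty$.*
4. *The semigroup generated by $\Delta-\nabla r\cdot\nabla$ is eventually ultracontractive.*

*Proof.* Clearly 1 implies 2. Theorem 3 gives $2\Rightarrow3$, Theorem 1 gives $3\Rightarrow1$, and Proposition 1 gives $3\Leftrightarrow4$. $\square$

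For $r(x)=\phi(|x|)$ we have $\tau^*(R)=\int_{R_0}^R\mathrm ds/\phi'(s)$, which gives the table in Section 1.1. The regularizer $|x|^2\log^\beta(e+|x|^2)$ satisfies a super LSI for every $\beta>0$, because it is convex and $\pi$ has all Gaussian moments (Röckner and Wang, 2003). Hence a super LSI alone does not give an initialization-free guarantee.

## 5 CONCLUSION

In the worst case, the logarithm of the required width is proportional to the descent time of the regularizer. Super-quadratic regularization therefore provides a guarantee that weight decay cannot provide for general bounded neurons, although saturation restores it.

**Limitations and future directions.** The lower bound uses designed neurons and a two-point initial law. We do not know whether it can occur for isotropic Gaussian initialization or for $d=1$. The upper bounds concern the mean-square error of predictions in continuous time, and we do not track the dependence of the constants on dimension or temperature.

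---

# Appendix

## A ADDITIONAL RELATED WORKS

### A.1 UNIFORM-IN-TIME PROPAGATION OF CHAOS

Durmus et al. (2020), Lacker and Le Flem (2022), Monmarché et al. (2024) and Arnese and Lacker (2026) obtain uniform-in-time bounds under weak interaction or displacement convexity. Delarue and Tse (2021) also treat positive-definite interactions, but on the torus, where no initialization is far away.

For convex losses on $\mathbb R^d$, the dynamical bounds of Chen et al. (2022) and Nitanda (2024) involve the initial free energy. The uniform-in-$N$ LSIs of S. Wang (2024) and Chewi et al. (2024) control the distance to equilibrium rather than the distance between the two trajectories.

The closest lower bound we know is due to Y. Wang and Yang (2026), who build on Glasgow and Bruna (2026). They exhibit initializations with exponentially different width requirements for noiseless, unregularized training with a slowly decaying loss. In our setting the objective converges exponentially, and every compactly supported initialization has error $\mathcal O(1/N)$. Han-Kwan and Nguyen (2016) used instability of the limit equation to obstruct a mean-field approximation for Vlasov systems.

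### A.2 ORIGIN OF THE TECHNIQUES

- The telescoping along $\mathcal U$ is a discrete form of the decomposition in Delarue and Tse (2021) and Suzuki et al. (2023).
- Volterra kernels of positive type are classical (Gripenberg et al., 1990). Chen et al. (2020) used a Volterra equation to study network fluctuations.
- Step 3 of Lemma 4 adapts the entropy sandwich of Nitanda et al. (2022) and Chizat (2022).
- The short-time change of measure in C.5 is in the spirit of Jabir (2019).
- The lower bound uses the standard covering argument for interval maps and Le Cam's two-point method.
- Integral tests for ultracontractivity go back to Kavian et al. (1993). Proposition 1 follows the approach of Röckner and Wang (2003).

## B BASIC PROPERTIES OF THE DIFFUSION

By convexity, $S_t$ is nonexpansive. By (2), $|S_tx|$ decays at exponential rate at least $c_0$ outside $B_{R_0}$. Hence, for $\rho\ge R_0$,
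$$\tau_\rho(S_tx)=(\tau_\rho(x)-t)_+,\qquad \tau_\rho(y)\le\tau_\rho(x)+\frac1{c_0}\log\Big(1+\frac{|x-y|}\rho\Big),\qquad 0\le\tau-\tau_\rho\le\frac{\log\rho}{c_0}.\tag{3}$$

**Lemma 1.** *Let $\mathrm dX_t=(-\nabla r(X_t)+\beta_t)\mathrm dt+\sqrt2\,\mathrm dW_t$ and $X_0=x$, with $\beta$ adapted and $|\beta|\le b_0$. For $p\ge2$, with constants depending on $p,b_0,r$:*

*(a) $\|X_t-S_tx\|_{L^p}\le C(1+t)$;*

*(b) $\mathbb E|X_t|^2\le C$ for $t\ge2\tau(x)$;*

*(c) $\mathbb Ee^{p\tau(X_t)}\le Ce^{2p\tau(x)}$ for all $t$.*

*Proof.* By Itô's formula and monotonicity of $\nabla r$, the function $u=\mathbb E|X_t-S_tx|^p$ satisfies $u'\le C(u^{1-1/p}+u^{1-2/p})$. This gives (a). Itô's formula and (2) give
$$\mathbb E|X_t|^p\le C+e^{-c_0(t-s)}\mathbb E|X_s|^p\qquad(s\le t).\tag{4}$$
Taking $s=\tau(x)$ and using (a) proves (b). It also shows that $\|X_t-S_tx\|_{L^p}\le C(1+\tau(x))$ for all $t$ and every $p$. Finally, (3) gives $e^{p\tau(X_t)}\le e^{p\tau(x)}(1+|X_t-S_tx|)^{p/c_0}$, which yields (c). $\square$

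**Lemma 2.** *In any dimension, consider two diffusions with noise $\sqrt2\,\mathrm dW$, started at $x$ and $x'$. Suppose their drifts are locally Lipschitz, are one-sided Lipschitz with constant $L_0\ge0$, and differ by at most $b_0$. Then their laws at time one satisfy*
$$\mathrm{KL}\le\tfrac14\big(b_0+(L_0+1)|x-x'|\big)^2 .$$

*Proof.* We use the coupling of Arnaudon et al. (2006). Drive both processes by the same noise, and add to the second a drift of size $b_0+(L_0+1)|x-x'|$ directed at the first. Their distance decreases at speed at least $|x-x'|$, so they meet by time one. Afterwards an added drift of size at most $b_0$ keeps them together. Girsanov's theorem gives the bound. $\square$

**Lemma 3.** *For a drift $-\nabla r+\beta_t(\cdot)$ with $\beta_t$ bounded and Lipschitz uniformly in $t$,*
$$\|P_{s,t}(y,\cdot)-P_{s,t}(0,\cdot)\|_{\rm TV}\le C(1+|y|^2)e^{-c(t-s)}.$$
*The constants depend on $\beta$ only through these two bounds.*

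*Proof.* This is Harris' theorem in the one-step form of Hairer and Mattingly (2011). Each unit-time kernel satisfies the drift condition (4) with $p=2$. By Lemma 2 and the inequality $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$, its values at two points of any fixed ball overlap uniformly. For small $\varepsilon$, the maximal coupling therefore contracts $\mathbf 1_{y\ne y'}(2+\varepsilon|y|^2+\varepsilon|y'|^2)$ in expectation by a fixed factor. Composing these contractions proves the claim. $\square$

**Proof of Proposition 1.** Take $\beta=0$ in Lemma 1. If $P_t:L^2(\pi)\to L^\infty$ is bounded, applying it to truncations of $|\cdot|$ gives $\sup_x\mathbb E_x|X_t|<\infty$. By Lemma 1(a), $S_t(\mathbb R^d)$ is bounded, so $\tau^*(\infty)<\infty$.

Conversely, let $t=\tau^*(\infty)+1<\infty$. By Itô's formula and induction, the even moments of $|X_t-S_tx|$ are at most those of $|\sqrt2W_t|$. Hence $\sup_x\mathbb E_xe^{c|X_t|^2}<\infty$ for some $c>0$. For convex $r$, the Harnack inequality of F.-Y. Wang (1997) states that
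$$(P_s\varphi(x))^2\le P_s\varphi^2(y)\,e^{|x-y|^2/(2s)}.$$
Integrating over $y\in B_1$ against $\pi$ gives $|P_s\varphi(x)|\le C\|\varphi\|_{L^2(\pi)}e^{(|x|+1)^2/(4s)}$. Thus $P_tP_s:L^2(\pi)\to L^\infty$ is bounded for large $s$. $\square$

## C PROOF OF THE UPPER BOUNDS

### C.1 A COMMON FRAME

Label a solution of (1) by its starting point $\xi=X_0$.

- For Theorem 1, set $Y_t=X_t$, $h^\xi_t=h$ and $t_\xi=2\tau(\xi)$.
- For Theorem 2, set $Y_t=X_t-S_t\xi$, $h^\xi_t=h(S_t\xi+\cdot)$ and $t_\xi=0$. Here $\nabla r$ is linear and $Y_0=0$.

In both cases $h(X_t)=h_t^\xi(Y_t)$ and $\Lambda(\mu)=\int e^{t_\xi}\mathrm d\mu(\xi)$. Moreover, by Lemma 1(b),
$$\mathrm dY_t=-\nabla r(Y_t)\mathrm dt-Dh^\xi_t(Y_t)^\top a_t\,\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad\mathbb E[|Y_t|^2\mid\xi]\le C\quad(t\ge t_\xi).\tag{5}$$

Let $\alpha$ be a common LSI constant for the measures proportional to $e^{-r-a\cdot\bar h}$, where $\bar h$ is a translate of $h$ and $a$ is a value of a control. There is $0<c_1\le\min\{1,\alpha\}$ such that, for every control and all $s\le t$,
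$$\operatorname{Var}\big(P^a_{s,t}h(X_s)\mid\xi\big)\le C(1+e^{t_\xi-s})e^{-c_1(t-s)}.\tag{6}$$
For $s\ge t_\xi$, this follows from Lemma 3 applied to $Y$, from (5), and from boundedness of $h$. The left side increases with $s$, because $P^a_{s,t}h(X_s)$ is a martingale. This handles $s<t_\xi\le t$, and the case $t_\xi>t$ is trivial. We fix $\gamma=c_1/8$.

### C.2 THE VOLTERRA EQUATION

Fix $\mu,\nu$ as in Proposition 2. Let $f^\mu,f^\nu$ be their prediction paths and $a^\mu,a^\nu$ their controls. With $e=f^\nu-f^\mu$, we have $a^\nu_t-a^\mu_t=Q_te_t$, where
$$Q_t=\int_0^1\nabla^2G(f_t^\mu+\theta e_t)\,\mathrm d\theta\succeq0 .$$

Let $X$ solve (1) with $\xi\sim\nu$ and control $a^\theta=(1-\theta)a^\mu+\theta a^\nu$. The martingale representation theorem gives
$$h(X_t)=\mathbb E[h(X_t)\mid\xi]+\sqrt2\int_0^tZ^t_s\,\mathrm dW_s .$$
Put $K^\theta(t,s)=\mathbb E[Z_s^tDh(X_s)^\top]$ and $K=\int_0^1K^\theta\mathrm d\theta$. Differentiating the Girsanov density and using Itô's isometry,
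$$\partial_\theta\mathbb Eh(X_t)=-\frac1{\sqrt2}\mathbb E\Big[h(X_t)\int_0^t(Q_se_s)^\top Dh(X_s)\,\mathrm dW_s\Big]=-\int_0^tK^\theta(t,s)Q_se_s\,\mathrm ds .$$
Integrating in $\theta$ yields
$$e_t+\int_0^tK(t,s)Q_se_s\,\mathrm ds=g_t.\tag{7}$$

The quantity $2\int_0^s\mathbb E|Z^t_u|^2\mathrm du$ is the expectation of the left side of (6). So $K$ and each $K^\theta$ satisfy
$$\int_0^s|K(t,u)|^2\mathrm du\le C\min\big\{1,\,(1+\Lambda e^{-s})e^{-c_1(t-s)}\big\}.\tag{8}$$

For an interval $J$, define
$$\|e\|_J^2=\int_Je^{2\gamma t}|e_t|^2\mathrm dt,\qquad[K]_J^2=\sup_{t\in J}\int_{J\cap[0,t]}e^{4\gamma(t-u)}|K(t,u)|^2\mathrm du .$$
By Cauchy–Schwarz, the Volterra operator with kernel $K$ on $J$ has norm at most $[K]_J/\sqrt{2\gamma}$ for $\|\cdot\|_J$. Summing (8) over unit intervals gives $[K]^2_{[0,\infty)}\le C\Lambda$. It also shows that if $J\subset[\log\Lambda,\infty)$, the lags $t-u>L$ contribute at most $Ce^{-c_1L/2}$ to $[K]_J^2$.

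### C.3 SETTLING OF THE KERNEL

Call $J$ *$\varepsilon$-settled* if $\sup_J|Q_t-\bar Q|\le\varepsilon$ and $[K-\bar K]_J\le\varepsilon$ for some matrix $0\preceq\bar Q\preceq CI$ and some kernel
$$\bar K(t,s)=\int_{[\alpha,\infty)}e^{-\omega(t-s)}\,\Sigma(\mathrm d\omega).\tag{9}$$
Here $\Sigma$ is a measure with positive semidefinite matrix values and total mass at most $CI$. The constant $C$ does not depend on $\varepsilon$.

**Lemma 4.** *For every $\varepsilon>0$ there is $C_\varepsilon$, independent of $\mu$ and $\nu$, such that $[0,\infty)$ splits into at most $C_\varepsilon$ intervals, each of which is $\varepsilon$-settled or has length at most $C_\varepsilon+\log\Lambda$.*

*Proof.* **Step 1: freezing the neurons.** Fix $\delta\in(0,1)$. We cut $[\log(\Lambda/\delta),\infty)$ into at most $C_\delta$ intervals $I$ with the following property. If $t_0=\min I$ and $\bar h^\xi=h^\xi_{t_0}$, then
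$$\int\|h_t^\xi-\bar h^\xi\|_{C^1(B_{1/\delta})}\,\mathrm d(\mu+\nu)(\xi)\le\delta\qquad(t\in I).\tag{10}$$

For Theorem 1, one interval suffices. For Theorem 2, $h_t^\xi$ depends on $(t,\xi)$ only through the shifts $u_l(t)=\zeta_l\cdot S_t\xi$. Since $\sigma_l$ has limits and $\sigma_l''$ is bounded, $\sigma_l'$ vanishes at infinity. The map from shifts to $C^1(B_{1/\delta})$ therefore extends continuously to $[-\infty,\infty]^k$. Hence the integrand in (10) is at most
$$\delta/4+C_\delta\sum_l|\arctan u_l(t)-\arctan u_l(t_0)|.$$
Each $u_l$ tends monotonically to zero. So the sum integrates to $M(t_0)-M(t)$, where $M(t)=\int\sum_l\arctan|u_l(t)|\,\mathrm d(\mu+\nu)$ is continuous, nonincreasing and at most $k\pi$. Cutting at finely spaced levels of $M$ gives (10).

**Step 2: comparison.** Fix one interval $I$, and let $\xi$ have law $\mu$ or $\nu$. For $t\in I$ we have $\mathbb P(t_\xi>t)\le\delta$, and hence $\mathbb P(|Y_t|>1/\delta)\le C\delta$ by (5).

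Given $s\in I$, let $\bar Y$ solve the equation in (5) with $\bar h^\xi$, a control $\bar a$ and the same noise. Start it from $\bar Y_s=Y_s\mathbf 1\{t_\xi\le s\}$, so that $\mathbb E[|\bar Y_s|^2\mid\xi]\le C$. Let $\Delta_t=\mathbb E\min\{1,|Y_t-\bar Y_t|\}$. Monotonicity of $\nabla r$ and (10) give, for $t\ge s$ in $I$,
$$\begin{gathered}\Delta_s\le\delta,\qquad\Delta_t'\le C(\Delta_t+|a_t-\bar a_t|+\delta),\\ \mathbb E|h^\xi_t(Y_t)-\bar h^\xi(\bar Y_t)|+\mathbb E|Dh^\xi_t(Y_t)-D\bar h^\xi(\bar Y_t)|\le C(\Delta_t+\delta).\end{gathered}\tag{11}$$

**Step 3: the predictions settle.** Take $\xi\sim\mu$ and the self-consistent control $\bar a_t=\nabla G(\bar f_t)$, where $\bar f_t=\mathbb E\bar h^\xi(\bar Y_t)$. For a family of laws $\rho=(\rho^\xi)$, define
$$f(\rho)=\int\rho^\xi(\bar h^\xi)\,\mathrm d\mu,\qquad\mathcal L(\rho)=G(f(\rho))+\int\mathrm{KL}(\rho^\xi,\pi)\,\mathrm d\mu .$$
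Let $\pi_a^\xi\propto e^{-r-a\cdot\bar h^\xi}$. For $a=\nabla G(f(\rho))$, Taylor's formula and convexity give
$$\mathcal L(\rho')-\mathcal L(\rho)=\int\big[\mathrm{KL}(\rho'^\xi,\pi_a^\xi)-\mathrm{KL}(\rho^\xi,\pi^\xi_a)\big]\mathrm d\mu+\mathcal R,\qquad0\le\mathcal R\le C|f(\rho')-f(\rho)|^2.\tag{12}$$
Brouwer's theorem provides $f^*$ such that $\rho^*=\pi_{\nabla G(f^*)}$ satisfies $f(\rho^*)=f^*$. Using (12) in both directions, together with Pinsker's inequality,
$$c|f(\rho)-f^*|^2\le\mathcal L(\rho)-\mathcal L(\rho^*)\le\int\mathrm{KL}(\rho^\xi,\pi^\xi_a)\,\mathrm d\mu.\tag{13}$$

By Lemma 2 and convexity of KL, the conditional laws of $\bar Y_{s+1}$ have $\mathcal L-\mathcal L(\rho^*)\le C$. From time $s+1$, consider the scheme that updates the control only at steps of length $\varsigma$. Let $\mathsf d$ be the decrease of $\int\mathrm{KL}(\rho^\xi,\pi^\xi_a)\mathrm d\mu$ during one step, with $a$ held fixed.

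- The LSI and (13) give $\mathsf d\ge(1-e^{-2\alpha\varsigma})(\mathcal L(\rho)-\mathcal L(\rho^*))$.
- Along a Langevin flow, the squared $W_2$ displacement is at most the elapsed time times the decrease in KL (Ambrosio et al., 2005). So $\mathcal R\le C\varsigma\mathsf d$ in (12).

Thus $\mathcal L$ decreases by at least $(1-C\varsigma)\mathsf d$ in each step. As $\varsigma\to0$, the predictions of the scheme converge to $\bar f$ by Grönwall's lemma. We obtain $|\bar f_{s+T}-f^*|\le Ce^{-\alpha T}$ for $T\ge1$, where $f^*$ does not depend on $s$.

Now apply (11) on $[t-T,t]$ with $a=a^\mu$, for which $|a_t-\bar a_t|\le C(\Delta_t+\delta)$. This gives
$$|f_t^\mu-f^*|\le\eta_1:=Ce^{-\alpha T}+e^{CT}\delta\qquad(t\in I,\ t\ge t_0+T).$$
The same holds for $\nu$, with its own limit. On this part of $I$, therefore, $Q_t$ and each $a_t^\theta$ are within $C\eta_1$ of constants $\bar Q\succeq0$ and $\bar a^\theta$.

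**Step 4: the kernel settles.** Let $L\ge1$, and let $t\in J:=I\cap[t_0+T+2L,\infty)$. Apply Step 2 on $[t-2L,t]$ with $\xi\sim\nu$, $a=a^\theta$ and the constant control $\bar a^\theta$.

By Lemma 2, the LSI and Pinsker's inequality, the conditional law of $\bar Y_{t-L}$ is within $Ce^{-\alpha L}$ of $\pi^\xi_{\bar a^\theta}$ in total variation. So there is a stationary solution $Y^*$ on $[t-L,t]$, driven by the same noise, that equals $\bar Y$ outside an event of probability $Ce^{-\alpha L}$. By (11) and boundedness, the neuron values and Jacobians along $Y$ and $Y^*$ differ in mean square by at most
$$\eta_2:=Ce^{-\alpha L}+e^{CL}\eta_1 .$$

Let $-A_\xi$ be the generator of $Y^*$, which is self-adjoint in $L^2(\pi^\xi_{\bar a^\theta})$. The martingale integrand of $\bar h^\xi(Y^*_t)$ is $Z^*_u=De^{-(t-u)A_\xi}\bar h^\xi(Y_u^*)$. The corresponding kernel is
$$\bar K^\theta_{jl}(t,u)=\int\big\langle A_\xi e^{-(t-u)A_\xi}\bar h^\xi_j,\bar h_l^\xi\big\rangle\,\mathrm d\nu(\xi).$$
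By the spectral theorem and the spectral gap $\alpha$, this has the form (9), with mass at most $\|Dh\|_\infty^2I$. So does $\bar K=\int_0^1\bar K^\theta\mathrm d\theta$.

Itô's isometry gives $\int_{t-L}^t\mathbb E|Z^t_u-Z^*_u|^2\mathrm du\le\eta_2$ and $\int_{t-L}^t\mathbb E|Z_u^*|^2\mathrm du\le C$. Hence $\int_{t-L}^t|K^\theta-\bar K^\theta|^2\mathrm du\le C\eta_2$. Adding the lags larger than $L$, we get
$$[K-\bar K]_J^2\le Ce^{-c_1L/2}+e^{CL}\eta_1 .$$
Choose $L$ large, then $T$ large, then $\delta$ small. Every such $J$ is then $\varepsilon$-settled. The remaining intervals have length at most $T+2L$ or $\log(\Lambda/\delta)$. $\square$

### C.4 PROOF OF PROPOSITION 2

Fix $t$ and intersect all intervals with $[0,t]$. On an interval $J$ with left endpoint $s$, equation (7) reads $e+KQe=\tilde g$, where the integral now starts at $s$ and
$$\|\tilde g\|_J\le\|g\|_J+C\Lambda^{1/2}\|e\|_{[0,s]}.$$

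On any interval, (8) gives $|e_u|^2\le2|\tilde g_u|^2+C\int_s^u|e|^2$. Grönwall's lemma then yields $\|e\|_J\le e^{C(1+|J|)}\|\tilde g\|_J$.

On a settled interval, write the equation as $e+\bar K\bar Qe=\hat g$, with $\|\hat g\|_J\le\|\tilde g\|_J+C\varepsilon\|e\|_J$. For $\omega\ge\gamma$, the function $e^{-(\omega-\gamma)|u|}$ is positive definite. By (9), $\langle b,\bar Kb\rangle_J\ge0$ for every path $b$. Pairing the equation with $\bar Qe$ gives $\|\bar Q^{1/2}e\|_J\le\|\bar Q^{1/2}\hat g\|_J$. Substituting back gives $\|e\|_J\le C\|\hat g\|_J$, with $C$ independent of $\varepsilon$ and $|J|$. Fixing $\varepsilon$ small, we obtain $\|e\|_J\le C\|\tilde g\|_J$.

Induction over the intervals of Lemma 4 now gives $\|e\|_{[0,t]}\le C\Lambda^C\|g\|_{[0,t]}$. Finally, (7) and Cauchy–Schwarz give
$$|e_t-g_t|^2\le C\Lambda e^{-2\gamma t}\|e\|^2_{[0,t]}.\qquad\square$$

### C.5 PROOF OF THEOREMS 1 AND 2

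**One short step.** Start the network from a deterministic configuration $(x_i)$ with empirical measure $\nu_0$. Let $\mathbb P_0$ be the law of independent solutions of (1), started at the $x_i$ and driven by the control $a$ of $m(\cdot,\nu_0)$.

On $[0,s]$, the true law has density $\mathcal Z=e^{M_s-\langle M\rangle_s/2}$ with respect to $\mathbb P_0$, for a martingale $M$ with
$$\langle M\rangle_s\le C\int_0^sN|\mu_u^N(h)-\mathcal U(u,\nu_0)|^2\,\mathrm du .$$
Under $\mathbb P_0$, $\mu^N_u(h)$ is an average of independent bounded vectors and has mean $\mathcal U(u,\nu_0)$. By the inequalities of Hoeffding and Jensen, there is $t_*>0$, independent of $N$ and $(x_i)$, such that
$$\mathbb E_0\mathcal Z^2\le\big(\mathbb E_0e^{6\langle M\rangle_s}\big)^{1/2}\le C\qquad(s\le t_*).$$

For the pair $(\mu,\nu)=(m(s,\nu_0),\mu_s^N)$, the forcing in Proposition 2 is
$$g_u=\frac1N\sum_i\big[P^a_{s,s+u}h(X^i_s)-P^a_{0,s+u}h(x_i)\big].$$
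Under $\mathbb P_0$ the summands are independent, centered and bounded, and (6) bounds their variances. The Marcinkiewicz–Zygmund inequality gives $\mathbb E_0|g_u|^8\le CN^{-4}\Lambda(\nu_0)e^{-c_1u}$. By Cauchy–Schwarz,
$$\mathbb E|g_u|^4\le CN^{-2}\Lambda(\nu_0)^{1/2}e^{-c_1u/2}.\tag{14}$$

**Telescoping.** With $s_k=\min\{kt_*,t\}$, we have
$$\begin{aligned}\mu^N_t(h)-\mu_t(h)={}&\big[\mathcal U(t,\mu_0^N)-\mathcal U(t,\mu_0)\big]\\&+\sum_{k:\,s_k<t}\Big[\mathcal U(t-s_{k+1},\mu^N_{s_{k+1}})-\mathcal U\big(t-s_{k+1},m(s_{k+1}-s_k,\mu^N_{s_k})\big)\Big].\end{aligned}$$

Let $\mathcal M=\int e^{C\tau}\mathrm d\mu_0$, with $C$ large, for Theorem 1, and let $\mathcal M=1$ for Theorem 2. By Jensen's inequality and Lemma 1(c), any fixed moment of $\Lambda$ at any measure appearing above is at most $C\mathcal M$.

In the first bracket, the forcing is a centered average of bounded i.i.d. vectors, so $\mathbb E|g_u|^4\le CN^{-2}$. For the other brackets we use (14), conditionally on the configuration at time $s_k$. Proposition 2 and Cauchy–Schwarz bound the second moment of the first bracket by $C\mathcal M/N$, and that of the $k$-th summand by $C\mathcal Me^{-c(t-s_k)}/N$. Summing the $L^2$ norms gives $\mathcal E_N(\mu_0)\le C\mathcal M/N$. $\square$

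## D PROOF OF THE LOWER BOUND

If $h$ is nonconstant on $B_1$, sampling from a suitable two-point law already gives error $c/N$ at time zero. This proves the claim on any range of $R$ where $\tau^*(R)$ is bounded. We may therefore assume that $\tau^*(\infty)=\infty$ and that $R$ is large.

We take $G(f)=\frac12\sum_{j=0}^6(f_j-y_j)^2$. Any other positive prefactor is absorbed by rescaling $h$ and $y$.

### D.1 THE CLOCK

**Lemma 5.** *For every $\epsilon\in(0,1)$ there is a smooth $\Theta:\mathbb R^d\to\mathbb R$ that vanishes on $B_8$, has bounded Hessian, satisfies $|\nabla\Theta|\le\epsilon^3$, and has the following property. Given $b_0$, for all large $R$ there are $\xi\in B_R$ and $\Theta_0\in\epsilon\mathbb Z$ such that every process $X'$ as in Lemma 1 started at $\xi$ satisfies*
$$\mathbb E|\Theta(X'_t)-\Theta_0+t|+\mathbb P(X_t'\in B_8)\le\epsilon^2\qquad(t\le\tau^*(R)/13).$$

*Proof.* Let $T_k=4^k$ and $\rho_k=T_k^2$, and define
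$$\tilde\Theta=\sum_{k\ge k_0}\min\{(\tau_{\rho_k}-T_k)_+,\,T_k\}.$$
Take $k_0$ large. By (3), we then have $0\le\tau-\tau_{\rho_k}\le T_k/10$ for $k\ge k_0$. The $k$-th summand is $(c_0\rho_k)^{-1}$-Lipschitz, vanishes on $\{\tau\le T_k\}$, and is constant on $\{\tau\ge2.1T_k\}$. Increasing $k_0$ if necessary, $\tilde\Theta$ is $\epsilon^3$-Lipschitz and vanishes on $B_9$. Let $\Theta$ be its convolution with a mollifier supported in $B_1$.

Let $k$ be the largest index with $3T_k\le\tau^*(R)$. For large $R$ we have $T_k-1\ge\tau^*(R)/13$. On $\{T_k\le\tau_{\rho_k}\le2T_k\}$, the function $\tilde\Theta$ equals $\tau_{\rho_k}$ plus a constant. By continuity we can choose $\xi\in B_R$ with $\tau_{\rho_k}(\xi)\in[2T_k-1,2T_k]$ and $\Theta_0:=\tilde\Theta(\xi)\in\epsilon\mathbb Z$. Then
$$\tilde\Theta(S_t\xi)=\Theta_0-t\qquad(t\le T_k-1).$$

Within distance $\rho_k+1$ of $S_t\xi$, (3) gives $\tau_{\rho_k}\in[T_k-C,2T_k+C]$. This neighborhood misses $B_8$, and only the $k$-th summand varies on it. With $\Delta=|X_t'-S_t\xi|$, considering the cases $\Delta\le\rho_k$ and $\Delta>\rho_k$ gives
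$$|\Theta(X_t')-\Theta_0+t|+\mathbf 1\{X_t'\in B_8\}\le\frac{1+\Delta}{c_0\rho_k}+\frac{3\Delta^3}{\rho_k^2}.$$
By Lemma 1(a), the expectation is $\mathcal O(1/T_k)$, which tends to zero as $R\to\infty$. $\square$

### D.2 THE CYCLE

Let $u,v$ be the first two coordinates of $x$. Fix the following smooth functions, all bounded with bounded derivatives.

- $V_0$ equals $v+\cos2\pi u$ on $B_5$ and is supported in $B_6$.
- For $j=1,\dots,4$, $V_j=d_j^2/(1+d_j^2)$. Here $d_j$ is the distance to the line spanned by $\mathbf e_1$, $\mathbf e_2$, $\mathbf e_1-\mathbf e_2$ and $\mathbf e_1$, respectively.
- $V_5$ equals $-|x|^2/2$ on $B_2$ and is supported in $B_3$.
- $V_6=\chi(|x|)$, where $\chi=0$ on $[0,5]$ and $\chi'>0$ on $(5,\infty)$.

Let $\eta>0$ be small. Choose smooth $1$-periodic pulses $p_1,\dots,p_5\ge0$ as follows. Within one period, $p_1$ is supported in $(0,\varsigma)$, and $p_2,\dots,p_5$ are supported in successive disjoint subintervals of $(1-\varsigma,1)$. Their integrals are $\Gamma$ for $j\le4$ and $\log(2/\eta)$ for $j=5$. For a continuous $q$ with $|q|\le2\|V_0\|_\infty$, consider
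$$\dot x=-\eta\,q(s)\nabla V_0-\sum_{j=1}^5p_j(s)\nabla V_j-\nabla V_6,\qquad s\in[0,1].\tag{15}$$
This flow preserves $B_8$.

For fixed $\Gamma$, as $\varsigma\to0$, the effect of the $j$-th pulse converges to the gradient flow of $V_j$ run for time $\int_0^1p_j$. By Grönwall's lemma, the convergence is uniform in $q$. As $\Gamma\to\infty$, the first four of these flows converge, uniformly on $B_8$, to the orthogonal projections onto their lines.

We can therefore choose $\Gamma$, and then $\varsigma\le\eta$, so that on $B_8$, up to an error $\eta^2$,
$$[0,\varsigma]\ \text{ acts as }\ x\mapsto u\mathbf e_1,\qquad[1-\varsigma,1]\ \text{ acts as }\ x\mapsto\Phi(-\tfrac v2\mathbf e_1).$$
Here $\Phi$ is the gradient flow of $V_5$ at time $\log(2/\eta)$. It preserves $B_3$ and is multiplication by $2/\eta$ on $B_\eta$.

On the idle phase $[\varsigma,1-\varsigma]$, the first term of (15) is $\mathcal O(\eta)$ and the last term can only decrease $|v|$. Inside $B_5$ we have exactly $\dot v=-\eta q$. This gives two facts, whose implied constants depend only on $V_0$.

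**(A)** A solution starting in $B_8$ ends within $\eta^2$ of $B_3$.

**(B)** A solution starting in $B_4$ with first coordinate $u$ stays within $\mathcal O(\eta)$ of $u\mathbf e_1$ during the idle phase. If $q=\omega+\mathcal O(\eta)$ throughout that phase, with $|\omega|\le1$, then $v(1-\varsigma)=-\eta\omega+\mathcal O(\eta^2)$. The solution then ends at $\omega\mathbf e_1+\mathcal O(\eta)$.

### D.3 THE NETWORK

With $\eta$ and the pulses fixed, let $\epsilon$ be small, and take $\Theta$ and $\xi$ from Lemma 5. Define
$$h_0=\sqrt{2\eta/\epsilon}\;V_0,\qquad h_j=V_j+\frac2\epsilon\,p_j(-\Theta/\epsilon)\quad(1\le j\le5),\qquad h_6=V_6,$$
with labels $y_0=\dots=y_5=0$ and $y_6=-1/\epsilon$. Assumption 1 holds. For $u_0\in[0,\frac12]$, take
$$\mu_0=\tfrac12\delta_{u_0\mathbf e_1}+\tfrac12\delta_\xi .$$

Let $X$ and $X'$ be mean-field particles started at $u_0\mathbf e_1$ and $\xi$. Put
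$$q_t=\mathbb EV_0(X_t)+\mathbb EV_0(X_t'),\qquad\hat p_j(t)=\mathbb Ep_j(-\Theta(X_t)/\epsilon)+\mathbb Ep_j(-\Theta(X'_t)/\epsilon)\ge0 .$$
Then $\mu_t(h_0)=\sqrt{\eta/(2\epsilon)}\,q_t$, and the drift equals
$$-\nabla r-\frac1\epsilon\Big[\eta q_t\nabla V_0+\sum_{j=1}^5\hat p_j(t)\nabla V_j+\nabla V_6\Big]+\beta_t.\tag{16}$$
The remainder satisfies $|\beta_t|\le C(1+\epsilon^{-3}\|\nabla\Theta\|_\infty)\le C$, with $C$ independent of $\epsilon$. In particular, Lemma 5 applies with $b_0=C/\epsilon$.

Below, $o(1)$ refers to $\epsilon\to0$. It is uniform in $u_0$, in $t\le\tau^*(R)/13$, and in all $R$ above a threshold depending on $\epsilon$.

**Confinement.** For $|x|\ge7$, the radial component of (16) is at most $-D_\epsilon$, where
$$D_\epsilon=\inf_{s\ge7}\big(\chi'(s)/\epsilon+c_0s-C\big)\longrightarrow\infty\qquad(\epsilon\to0).$$
Apply Itô's formula to $\Psi(x)=\cosh((|x|-7)_+)-1$. Since $\sinh\ge\cosh-1$ on $[0,\infty)$, we get
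$$\frac{\mathrm d}{\mathrm dt}\mathbb E\Psi(X_t)\le1-(D_\epsilon-d-1)\,\mathbb E\Psi(X_t).$$
As $\Psi(X_0)=0$, it follows that $\sup_t\mathbb P(X_t\notin B_8)=o(1)$. Together with Lemma 5 and $p_j(0)=0$, this gives
$$\hat p_j(t)=p_j(t/\epsilon)+o(1),\qquad q_t=\mathbb EV_0(X_t)+o(1).$$

**The recursion.** Use the fast time $s=t/\epsilon-k$ on the cycle $[k\epsilon,(k+1)\epsilon]$. In this time, the drift of $X$ differs from that of (15) by $o(1)$ on $B_9$, and the noise has size $\sqrt{2\epsilon}$. By Grönwall's lemma, with probability $1-o(1)$, $X$ stays within $o(1)$ of the solution of (15) started at $X_{k\epsilon}$ with the same $q$. This comparison is restarted in every cycle, so its errors do not accumulate.

Fact (A) now gives $\mathbb P(X_{k\epsilon}\notin B_4)=o(1)$ for every $k\le k_*:=\lfloor\tau^*(R)/(13\epsilon)\rfloor$. Define
$$\omega_k=\mathbb E\cos(2\pi\,\mathbf e_1\cdot X_{k\epsilon}).$$
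For small $\epsilon$, the first part of (B) gives $q=\omega_k+\mathcal O(\eta)$ during the idle phase. The second part then gives $X_{(k+1)\epsilon}=\omega_k\mathbf e_1+\mathcal O(\eta)$ with probability $1-o(1)$. Choosing $\eta$ small, then the pulses, and then $\epsilon$ small, we obtain for all $k<k_*$
$$|\omega_{k+1}-\cos2\pi\omega_k|\le\tfrac1{10},\qquad|q_{(k+1)\epsilon}-\omega_{k+1}|\le\tfrac1{10}.\tag{17}$$
We also take $\epsilon$ so small that $4^{k_*}\ge e^{2\kappa\tau^*(R)}$ for large $R$. The network is now fixed.

### D.4 FROM SENSITIVITY TO FINITE-WIDTH ERROR

Each $\omega_k$ is continuous in $u_0$. Call an interval a *$k$-crossing* if $\omega_k\ge\frac12$ at one endpoint and $\omega_k\le-\frac12$ at the other. Since $\omega_0=\cos2\pi u_0$, the interval $[0,\frac12]$ is a $0$-crossing.

A $k$-crossing contains points where $\omega_k=\pm\frac12$, and between them a point where $\omega_k=0$. By (17), $\omega_{k+1}\le-0.9$ at the first two points and $\omega_{k+1}\ge0.9$ at the third. So every $k$-crossing contains a $(k+1)$-crossing of at most half its length.

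Hence there are two values of $u_0$, at distance at most $2^{-k_*}$, whose values of $q$ at time $t=k_*\epsilon\ge1$ differ by at least $0.8$. Their predictions $\mu_t(h_0)$ differ by at least a fixed constant.

Now compare the finite networks for two values $u_0,u_0'$. Couple the initializations so that the same neurons start at $\xi$. The two configurations are then within $\sqrt N|u_0-u_0'|$ in $\mathbb R^{Nd}$. The $N$-particle drift is one-sided Lipschitz with a constant independent of $N$. Lemma 2, Pinsker's inequality and the Markov property show that, at all times $t\ge1$, the two laws satisfy
$$\mathrm{TV}\le C_1\sqrt N\,|u_0-u_0'|.\tag{18}$$

Divide the final crossing into $\lceil2C_1\sqrt N2^{-k_*}\rceil$ equal parts. The endpoints of some part have $\mathrm{TV}\le\frac12$, while their mean-field predictions differ by
$$\Delta\ge c\min\{1,\,2^{k_*}/\sqrt N\}.$$
Any real number has total squared distance at least $\Delta^2/2$ from these two predictions. Integrating over the common part of the two laws, the two mean-square errors sum to at least $\Delta^2/4$. This proves the first claim of Theorem 3.

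If $N\le e^{\kappa\tau^*(R)}$, apply (18) to the endpoints of the whole crossing. Then $\mathrm{TV}\le C_1e^{-\kappa\tau^*(R)/2}$, which tends to zero as $R\to\infty$. Since $h_0$ is bounded, the difference of the two expected finite-width predictions also tends to zero. The two mean-field predictions remain a constant apart, so one of the two biases is at least a constant. $\square$
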